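\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\def\H{{\mathbb H}}
\def\F{{\mathbb F}}
\def\cH{{\mathcal H}}
\def\cG{{\mathcal G}}
\def\e{\varepsilon}
\def\eop{\hfill$\Box$\par\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof#1.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{How accurately can the isotonic test for a monotone hazard be calibrated?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the null distribution of the Groeneboom--Jongbloed statistic for an increasing hazard on $[0,a]$ can be estimated, in Kolmogorov distance and in the local minimax sense. At a positive, nondecreasing, infinitely differentiable hazard, the optimal error is $n^{-1/3+o(1)}$ if the derivative has no zero, and $n^{-3/(4k+6)+o(1)}$ if the highest order of a zero is $k$, $1\le k<\infty$. A single bootstrap, which does not use $k$, attains all these rates. For perturbations of H\"older smoothness $\beta>k+1$, the optimal exponent drops by $3/(4\beta+2)$ when the highest order $k\ge2$ occurs at an interior point. Zeros of infinite order cannot be accommodated: every estimator of the null distribution is inconsistent at some fixed, strictly increasing, infinitely differentiable hazard.
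\end{abstract}

\noindent{\small{\it AMS subject classifications.} Primary 62G10; secondary 62G09, 62N03.\\
{\it Keywords.} Failure rate, bootstrap, convex minorant, minimax lower bound, anti-concentration.}

\section{Introduction}
To decide whether a device ages during a period $[0,a]$, one tests whether the hazard rate of its life time is nondecreasing there. {\sc Groeneboom and Jongbloed} (2011) use for this purpose the area $T_n$ between the empirical distribution function and its isotonic version. The exponential distribution is least favorable for statistics of this kind, see also {\sc Durot} (2008), but its critical values are far too large if the hazard really increases. One therefore estimates the null distribution of $T_n$ from the data. The question of this paper is how well that can be done, by any method.

The available theory is of first order. If the hazard has a positive derivative, $T_n$ is asymptotically normal at rate $n^{5/6}$; if it is constant, there is a non-normal limit at rate $n^{1/2}$ ({\sc Groeneboom and Jongbloed}, 2013). Related central limit theorems are given in {\sc Kulikov and Lopuha\"a} (2008) and {\sc Lopuha\"a and Musta} (2018). The smoothed bootstraps of {\sc Groeneboom and Jongbloed} (2011) and {\sc Durot, Groeneboom and Lopuha\"a} (2013) are studied for a nonvanishing derivative, and without a rate. Stationary points are a recognized obstacle. For their own statistic, {\sc Hall and Van Keilegom} (2005, section 3.3) argue that kernel resampling with a deterministic bandwidth cannot reproduce the null distribution at such a point. More is known about the isotonic estimator at a single point: {\sc Han and Kato} (2022) give Berry--Esseen bounds, and {\sc Cattaneo, Jansson and Nagasawa} (2024) give a bootstrap that adapts to the flatness. For $T_n$ we know of no earlier rate of calibration, lower bound, or bootstrap justified at stationary points.

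We show that the answer is governed by one number $\e_n(h)$, computed from the intervals on which the hazard $h$ looks constant at sample size $n$. Near any positive, nondecreasing, continuously differentiable hazard, no estimator has a Kolmogorov error of smaller order than $\e_n(h)$. If $h$ is infinitely differentiable, resampling from a polynomial fit attains this bound up to a factor $n^{o(1)}$. For $h'>0$ the rate is $n^{-1/3}$. This is the square of the Berry--Esseen rate for a sum of $n^{1/3}$ terms, which is the number of excursions making up $T_n$. The upper bound uses neither a limit distribution nor an Edgeworth expansion, and thus treats the normal and non-normal regimes together.

Several ingredients are borrowed. The pathwise ordering of $T_n$ is the idea of Lemma 2.1 in {\sc Groeneboom and Jongbloed} (2011); we make it quantitative from both sides. The independence of the excursions given the convex minorant goes back, for Brownian motion, to {\sc Groeneboom} (1983). Contiguous alternatives were used to show that sampling distributions cannot be estimated uniformly by, among others, {\sc Leeb and P\"otscher} (2006).

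Section \ref{sec:setting} contains the lower bound and the procedure that attains it. Section \ref{sec:flat} looks more closely at stationary points. All proofs are in the appendix.

\section{Setting and calibration procedure}
\label{sec:setting}
Let $X_1,\dots,X_n$ be independent life times with hazard $h$ and cumulative hazard $H$. Write $\F_n$ for their empirical distribution function, put $\H_n=-\log(1-\F_n)$, and let $\hat H_n$ be the greatest convex minorant of $\H_n$ on $[0,a]$. With $\hat F_n=1-\exp(-\hat H_n)$, the statistic and its distribution function are
$$
T_n=\int_{[0,a]}\{\F_n(x-)-\hat F_n(x)\}\,d\F_n(x),\qquad G_{n,h}(t)=P_h(T_n\le t).
$$
Let $\cH$ be the class of hazards that are positive, nondecreasing and continuously differentiable on $[0,a]$. Supremum norms are denoted by $\|\cdot\|$. For hazards, norms and smoothness always refer to $[0,a]$; nothing is assumed beyond $a$.

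Call $[x,y]\subset[0,a]$ {\it flat} if $n(y-x)\{h(y)-h(x)\}^2\le1$, and define
\begin{equation}
\label{eps}
\e_n(h)^2=\sup\Bigl\{\sum_j|I_j|^3:\ I_1,I_2,\dots\mbox{ nonoverlapping flat intervals}\Bigr\}.
\end{equation}
For $h\in\cH\cap C^\infty$, let $k(h)$ be the highest order of a zero of $h'$ in $[0,a]$, with $k(h)=0$ if there is none.

\begin{lemma}
\label{lem:eps}
For $h\in\cH$ we have $n^{-1/3}\lesssim\e_n(h)\lesssim1$. Moreover,
$$
\e_n(h)\asymp\begin{cases}
n^{-1/3}&\mbox{if }h'>0\mbox{ on }[0,a],\\
n^{-3/(4k+6)}&\mbox{if }h\in C^\infty\mbox{ and }1\le k=k(h)<\infty,\\
1&\mbox{if $h$ is constant on some interval.}
\end{cases}
$$
\end{lemma}

The first result applies to all estimators, whether or not they are based on resampling.

\begin{theorem}
\label{th:lower}
For each $h\in\cH$ there are $c>0$ and $h_n\in\cH$, with $\|h_n-h\|=O(n^{-1/2})$, such that for all large $n$ and every estimator $\hat G_n$,
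$$
\max_{g\in\{h,h_n\}}P_g\bigl\{\|\hat G_n-G_{n,g}\|\ge c\,\e_n(h)\bigr\}\ge c .
$$
If $h\in C^\infty$, each derivative of $h_n-h$ is $O(n^{-1/2})$ as well.
\end{theorem}

In the other direction, the next theorem bounds the error made by resampling from any nearby null hazard.

\begin{theorem}
\label{th:modulus}
For each $h\in\cH\cap C^2$ there is a $C$ such that, for all large $n$, all $\eta\in[n^{-1/2},n^{-1/4}]$ and all $g\in\cH$ with $\|g-h\|+\|g'-h'\|\le\eta$,
$$
\|G_{n,g}-G_{n,h}\|\le C\sqrt n\,\eta\,\e_n(h)(\log n)^9 .
$$
\end{theorem}

This suggests the following procedure. Among the polynomials $P$ with $\|P-\H_n\|\le n^{-1/2}\log n$ on $[0,a]$, select (measurably) one of smallest degree, and put
\begin{equation}
\label{htilde}
\tilde h_n(x)=\max\{P'(0),1/n\}+\int_0^x\max\{P''(y),0\}\,dy,\qquad x\in[0,a].
\end{equation}
If there is no such polynomial, put $\tilde h_n=1$. Then $\tilde h_n\in\cH$, and its values beyond $a$ are immaterial. The bootstrap distribution is $\tilde G_n=G_{n,\tilde h_n}$. We reject if $T_n$ exceeds the $(1-\alpha)$-quantile $\tilde q_\alpha$ of $\tilde G_n$.

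\begin{theorem}
\label{th:boot}
Let $h\in\cH\cap C^\infty$, and let $g_n\in\cH\cap C^\infty$ satisfy $\|(g_n-h)^{(j)}\|=O(n^{-1/2})$ for each $j\ge0$. Then, for every $\delta>0$,
\begin{align*}
P_{g_n}\bigl\{\|\tilde G_n-G_{n,g_n}\|>n^\delta\e_n(h)\bigr\}&=O(1/n),\\
\sup_{0<\alpha<1}\bigl|P_{g_n}(T_n>\tilde q_\alpha)-\alpha\bigr|&=O\bigl(n^\delta\e_n(h)\bigr).
\end{align*}
If $g_n=h$ is constant on $[0,a]$, both statements hold with $n^{-1/2}$ in place of $\e_n(h)$.
\end{theorem}

Theorem \ref{th:boot} covers both hazards of Theorem \ref{th:lower}, and it is in this sense that the rates of Lemma \ref{lem:eps} are optimal. At a constant hazard the procedure is superefficient. Theorem \ref{th:lower} shows that no procedure is locally uniformly consistent there.

\begin{remark}
{\rm By Lemmas \ref{lem:spread} and \ref{lem:density} below, $\e_n(h)/\sqrt n$ is, up to logarithms, the size of the fluctuations of $T_n$. So the best attainable error is $\sqrt n$ times the spread of the statistic. The lower bounds of this paper concern the null distribution, that is, the function which turns $T_n$ into a $p$-value. We do not claim that they bound the error in the level, in which estimation errors can average out.}
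\end{remark}

\section{Stationary points}
\label{sec:flat}
The simulations of {\sc Hall and Van Keilegom} (2005) and {\sc Groeneboom and Jongbloed} (2011) use the hazards
$$
h_d(x)=\tfrac12+\tfrac52\bigl\{(x-\tfrac34)^3+(\tfrac34)^3\bigr\}+dx^2
$$
with $a>3/4$. The optimal error is $n^{-1/3+o(1)}$ for $d>0$. At the boundary $d=0$ of the null hypothesis we have $k=2$, and it is $n^{-3/14+o(1)}$. The test based on (\ref{htilde}) has asymptotic level exactly $\alpha$ in both cases.

At such a point we can also say exactly what finite smoothness costs. With $\|\cdot\|_\beta$ the H\"older norm, let
$$
{\cal N}_n=\bigl\{g\in\cH:\ \|g-h\|_\beta\le1,\ \ \|g-h\|+\|g'-h'\|\le n^{-(\beta-1)/(2\beta+1)}\bigr\}.
$$

\begin{theorem}
\label{th:holder}
Let $h\in\cH\cap C^\infty$ and $2\le k=k(h)<\infty$, and suppose that $h'$ has a zero of order $k$ in $(0,a)$. For $\beta>k+1$ put
$$
r_n=n^{\frac3{4\beta+2}-\frac3{4k+6}} .
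$$
Then $\inf_{\hat G_n}\sup_{g\in{\cal N}_n}E_g\|\hat G_n-G_{n,g}\|\gtrsim r_n$. There is a bootstrap, depending on $\beta$ but not on $h$, for which this supremum is $O(r_n(\log n)^{10})$.
\end{theorem}

Theorem \ref{th:boot} gives consistency at every analytic $h\in\cH$, since such a hazard is constant or has $k(h)<\infty$. One might hope to extend this to all smooth hazards, at least pointwise and without a rate. That is impossible, even if the only stationary point is known to be the origin.

\begin{theorem}
\label{th:infinite}
There is a $c>0$ with the following property. For every sequence of estimators $\hat G_n$ there is an $h\in\cH\cap C^\infty$, with $h'>0$ on $(0,a]$, such that
$$
\limsup_{n\to\infty}P_h\bigl\{\|\hat G_n-G_{n,h}\|\ge c\bigr\}\ge c .
$$
\end{theorem}

\section{Appendix}
\label{sec:appendix}
{\bf The exponential scale.} For $h\in\cH$ put $A=H(a)$, $Q=H^{-1}$ and $\rho=(h'/h^2)\circ Q$ on $[0,A]$. Then $Q'$ is proportional to $w(u)=\exp(-\int_0^u\rho)$. Represent the ordered sample as $Q(e_i)$, where $e_1<\dots<e_n$ are standard exponential order statistics. Let
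$$
\Lambda(u)=-\log\bigl(1-n^{-1}\#\{i:e_i<u\}\bigr),\qquad Y(u)=\Lambda(u)-u .
$$
For $u\in J=[p,q]$, the {\it chord} over $J$ at $u$ is
$$
\Lambda(p)+\{\Lambda(q)-\Lambda(p)\}\lambda_\rho(u),\qquad\mbox{where }\ \lambda_\rho(u)=\int_p^uw\Big/\int_p^qw .
$$
The function $\Gamma=\hat H_n\circ Q$ is the minimum of the chords over all $J\subset[0,A]$ containing $u$, and
$$
T_n=T(\rho,A):=\frac1n\sum_{e_i<A}\bigl\{e^{-\Gamma(e_i)}-e^{-\Lambda(e_i)}\bigr\}.
$$
We use this definition for any continuous $\rho$ with $0\le\rho\le M$ and any $A\in[A_0,A_1]\subset(0,\infty)$, and often omit $A$. In Lemmas \ref{lem:compare} to \ref{lem:density}, the constants $c,C>0$ depend only on $M,A_0,A_1$. Throughout, $n$ is large, $L=\log n$, and $d(\cdot,\cdot)$ is the Kolmogorov distance between the laws of two random variables.

The points $0$, $A$ and the $e_i<A$ with $\Gamma(e_i)=\Lambda(e_i)$ are the {\it knots}. They cut $[0,A]$ into {\it blocks}, and on each block $\Gamma$ is the chord over that block. A block $J$ is {\it long} if $|J|\ge n^{-1/2}$, and we put
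$$
V=\sum_{J\ {\rm long}}|J|^3 .
$$
We write $J^\circ$ for the middle half of $J$, and $\rho(J)=\int_J\rho$.

On this scale, call $I$ flat if $K_I:=n|I|\rho(I)^2\le1$, and define $\e=\e(\rho,A)$ as in (\ref{eps}). Cutting $I$ into $m$ equal parts and keeping the lightest shows that
\begin{equation}
\label{split}
\mbox{if $K_I\le m^3$, then $I$ contains a flat interval of length $|I|/m$.}
\end{equation}
The same holds on the original scale. Since $\rho([H(x),H(y)])=\log\{h(y)/h(x)\}$, it follows that $\e\asymp\e_n(h)$. All intervals of length $cn^{-1/3}$ are flat, so $\e\ge cn^{-1/3}$.

Let $\omega(I)$ be the oscillation of $Y$ on $I$. By {\sc Koml\'os, Major and Tusn\'ady} (1975), the uniform empirical process can be coupled with a Brownian bridge to within $CL/\sqrt n$, outside an event of probability $n^{-13}$. Expanding the logarithm and using the Brownian modulus of continuity, we obtain a Brownian motion $W$ and an event $\Omega$, with $P(\Omega^c)\le n^{-12}$, on which
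\begin{equation}
\label{kmt}
|Y(u)-n^{-1/2}W(e^u-1)|\le CL/n,\qquad \omega(I)\le C\bigl(\sqrt{|I|L/n}+L/n\bigr)
\end{equation}
for all $u\in[0,A_1]$ and $I\subset[0,A_1]$. On $\Omega$ we have $\Lambda(A_1)\le C$. There, the increment of $\Lambda$ over $I$ and the fraction of the sample in $I$ are at most $C(|I|+L/n)$, and both are of order $|I|$ if $|I|\ge n^{-2/3}$. Also
\begin{equation}
\label{fourth}
E\{\omega(I)^4;\Omega\}\le C(|I|/n)^2\qquad\mbox{if }|I|\ge n^{-2/3}.
\end{equation}

\pf{ of Lemma \ref{lem:eps}} The general bounds and the last case are now clear. If $h'>0$, flat intervals have length $O(n^{-1/3})$, which gives the first case. In the second case put $\tau=n^{-1/(2k+3)}$. Next to a zero of order $k$ there is a flat interval of length $c\tau$, so $\e_n^2\ge c\tau^3$.

Conversely, let $z(x)$ be the distance from $x$ to the finite zero set of $h'$, so that $h'\ge cz^k$. For every interval $I$ we have $\max_Iz\ge c|I|$ and $\int_Ih'\ge c|I|\max_Iz^k$. A flat $I$ therefore has $|I|\le C\min\{\tau,(nz(x)^{2k})^{-1/3}\}$ for all $x\in I$. As $4k/3>1$,
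$$
\e_n^2\le C\int_0^a\min\{\tau^2,n^{-2/3}z(x)^{-4k/3}\}\,dx\le C\tau^3 .
$$
\eop

The first of four auxiliary lemmas measures how much $T$ decreases when curvature is added.

\begin{lemma}
\label{lem:compare}
Let $\nu\ge0$ and $\rho+\nu\le M$. For every interval $J$,
\begin{equation}
\label{lambda}
0\le\lambda_{\rho+\nu}-\lambda_\rho\le\nu(J)\ \mbox{ on }J,\qquad
\lambda_{\rho+\nu}-\lambda_\rho\ge c\,\nu(J^\circ)\ \mbox{ on }J^\circ .
\end{equation}
Hence $T(\rho+\nu)\le T(\rho)$, and on $\Omega$
$$
c\sum_{\text{long blocks of }\rho+\nu}|J|^2\nu(J^\circ)\ \le\ T(\rho)-T(\rho+\nu)\ \le\ C\sum_{\text{blocks of }\rho}(|J|+L/n)^2\nu(J).
$$
\end{lemma}

\pf{} Let $J=[p,q]$ and $\lambda=\lambda_{\rho+s\nu}(u)$. The derivative of $\log\{\lambda/(1-\lambda)\}$ in $s$ is the mean of $v\mapsto\int_0^v\nu$ over $[u,q]$ minus its mean over $[p,u]$, both taken with the weight $w$ belonging to $\rho+s\nu$. It lies in $[0,\nu(J)]$. If $u\in J^\circ$, the outer quarters of $J$ carry a fraction at least $c$ of these weights, so the derivative is at least $c\,\nu(J^\circ)$; also $\lambda(1-\lambda)\ge c$. Integration over $s\in[0,1]$ gives (\ref{lambda}).

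Thus all chords rise when $\nu$ is added. On a block of $\rho$, the rise of $\Gamma$ is at most the rise of the chord over that block. On a block of $\rho+\nu$, it is at least the rise of the chord over that block. Now sum over the sample points.\eop

Next we compare the random blocks with the deterministic flat intervals.

\begin{lemma}
\label{lem:blocks}
\begin{enumerate}
\item[(i)] On $\Omega$, every long block has $n|J|\rho(J^\circ)^2\le CL$. Moreover, $EV\le C\e^2$.
\item[(ii)] If $I$ is flat and $|I|\ge n^{-2/5}$, then with probability at least $c$ some block has $|J\cap I|\ge c|I|$.
\item[(iii)] $P(V\ge c\e^2)\ge c$ and $P(V<c\e^2L^{-12})\le n^{-10}$.
\item[(iv)] Let $A\le A'\le A+n^{-1/2}$. Let $A-y$ be the last knot of $(\rho,A')$ strictly to the left of $A$, and let $\ell$ be the greatest length of a flat interval in $[0,A']$. Then $Ey\le CL^2n^{-1/4}\ell^{1/2}$.
\end{enumerate}
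\end{lemma}

\pf{} (i). At the midpoint of a long block $J$, the function $\Lambda$ lies above the chord. By (\ref{lambda}), applied to the pair $(0,\rho)$, this gives $\omega(J)\ge c|J|\rho(J^\circ)$ on $\Omega$. The first claim now follows from (\ref{kmt}).

For the second, assign to $J$ a dyadic subinterval $I$ of $[0,A]$ with $I\subset J^\circ$ and $|I|\ge|J|/8$. On the concentric interval of length $17|I|$, intersected with $[0,A]$, the oscillation of $Y$ is then at least $c|I|\rho(I)$. By (\ref{fourth}),
$$
E(V;\Omega)\le C\sum_{I\ \rm dyadic}|I|^3\min(1,K_I^{-2}).
$$
The maximal dyadic intervals with $K_I\le1$ do not overlap, so with their descendants they contribute at most $\frac43\e^2$ to the sum. Since $K_I$ at least doubles from child to parent, the intervals with $2^j<K_I\le2^{j+1}$ do not overlap either. By (\ref{split}) they contribute at most $C2^j\e^2\,2^{-2j}$. Sum over $j\ge0$.

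(ii). Consider $I'=[u-b,u+b]$ with $b\ge n^{-1/2}$, and let $0<\delta\le1/4$. Write $\omega_\delta$ for the largest oscillation of $Y$ on a subinterval of $I'$ of length $\delta b$. Suppose that $\Omega$ occurs and that all blocks have $|J\cap I'|\le\delta b$. Then $I'$ contains knots $p,r,q$ within $\delta b$ of $u-b,u,u+b$. The value $\Lambda(r)$ is at most the chord over $[p,q]$. With $\lambda=(r-p)/(q-p)$, (\ref{lambda}) therefore gives
$$
Y(r)\le(1-\lambda)Y(p)+\lambda Y(q)+Cb\rho(I').
$$
Since $|\lambda-\frac12|\le C\delta$ and $\delta|Y(q)-Y(p)|\le3\omega_\delta$, we obtain
\begin{equation}
\label{second}
Y(u-b)-2Y(u)+Y(u+b)\ge-C_0\{\omega_\delta+b\rho(I')\},
\end{equation}
with $C_0$ independent of $\delta$. By (\ref{kmt}), the left side is within $CL/n$ of a centered normal variable with variance of order $b/n$. These normal variables are independent for nonoverlapping intervals.

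Take $I'=I$, so that $b\rho(I)\le\sqrt{b/n}$. The left side of (\ref{second}) is below $-2C_0\sqrt{b/n}$ with probability at least some $p_0>0$. By (\ref{fourth}), $P(\omega_\delta>\sqrt{b/n};\Omega)\le C\delta$. A fixed $\delta$ with $C\delta<p_0/2$ proves (ii).

(iii). Now cut $I$ into $\lceil L^2\rceil$ equal pieces $I'$, and take $\delta=L^{-2}$. On $\Omega$ the right side of (\ref{second}) is $o(\sqrt{b/n})$. By independence, the probability that $\Omega$ occurs and (\ref{second}) holds for all pieces is at most $e^{-cL^2}$. So, except with probability $2n^{-12}$, some block has $|J\cap I|\ge c|I|L^{-4}$.

Choose nonoverlapping flat intervals with $\sum|I|^3\ge\e^2/2$, and discard those shorter than $n^{-2/5}$. This costs $O(n^{-4/5})=o(\e^2)$. We have $V\ge\sum_I\sum_{J\ {\rm long}}|J\cap I|^3$, so the second claim follows from a union bound. For the first, let $S$ be the sum of $|I|^3$ over those $I$ for which the event in (ii) occurs. Then $S\le\e^2$ and $ES\ge c\e^2$, whence $P(S\ge c\e^2/2)\ge c/2$.

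(iv). Let $[A-y,q]$ be the block starting at $A-y$, so that $q\in[A,A']$. Suppose that $\Omega$ occurs and $y\ge s\ge n^{-1/2}$. As $\lambda_\rho\ge\lambda_0$, the process $Y$ lies above its linear interpolant on this block. The slope of the interpolant is at most $C\sqrt{L/(ns)}$ in absolute value, and $|Y(q)-Y(A)|\le C\sqrt L\,n^{-3/4}$. Hence
$$
\sqrt n\,\{Y(A-v)-Y(A)\}\ge-C\sqrt L\,(n^{-1/4}+vs^{-1/2}),\qquad0\le v\le s .
$$
A Brownian motion stays above $v\mapsto-x-\mu v$ on $[0,t]$, where $x,\mu>0$, with probability
$$
\Phi\Bigl(\frac{\mu t+x}{\sqrt t}\Bigr)-e^{-2\mu x}\Phi\Bigl(\frac{\mu t-x}{\sqrt t}\Bigr)\le xt^{-1/2}+2\mu x .
$$
Apply this to $W$, run backwards from $e^A-1$. By (\ref{kmt}), $P(y\ge s;\Omega)\le CLn^{-1/4}s^{-1/2}$. By (i) and (\ref{split}), $y\le CL^{1/3}\ell$ on $\Omega$. Integrate over $s$.\eop

The following lemma shows that a pathwise shift of $T$ is visible in its distribution.

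\begin{lemma}
\label{lem:spread}
If $\mu$ is a median of $T(\rho)$, then $E|T(\rho)-\mu|\le C\e/\sqrt n$. Consequently, if $\nu\ge0$ and $P\{T(\rho)-T(\rho+\nu)\ge\Delta\}\ge p$, then
\begin{equation}
\label{shift}
d\bigl(T(\rho),T(\rho+\nu)\bigr)\ge cp^2\min\{1,\sqrt n\,\Delta/\e(\rho)\}.
\end{equation}
\end{lemma}

\pf{} Write $e_i=\sum_{r\le i}\xi_r/(n-r+1)$, with independent standard exponential $\xi_r$. We use the following form of Theorem 1.1 of {\sc Bobkov and Houdr\'e} (1997): a locally Lipschitz function $f$ of $\xi=(\xi_1,\dots,\xi_n)$ satisfies $E|f-{\rm med}f|\le2\sqrt6\,E|\nabla f|$, with the Euclidean norm.

As long as the number $N$ of sample points below $A$ is fixed, the heights $\Lambda(e_i)$ and $\Lambda(A)$ are constants, and each $\Gamma(e_i)$ is a minimum of finitely many $C^1$ functions of $\xi$. There is no jump when $e_N$ crosses $A$: at $e_N=A$ its own term vanishes, and it plays the role of the endpoint. So $T$ is locally Lipschitz on $(0,\infty)^n$. Almost everywhere, the ranks of the knots are locally constant.

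Let $\gamma$ be the smallest length of an interval containing three of the points $e_1,\dots,e_n,A$. Then $P(\gamma\le x)\le Cn^3x^2$, so that $1/\gamma$ has $L_{3/2}$-norm at most $Cn^{3/2}$. Only blocks with a sample point in their interior contribute to $T$, and they have $|J|\ge\gamma$.

For $r>N$ we have $\partial T/\partial\xi_r=0$. For $r\le N$, increasing $\xi_r$ moves $e_r,\dots,e_N$ at a common speed, which is at most $C/n$ on $\Omega$. Let $J_r$ be the block containing $[e_{r-1},e_r]$, where $e_0=0$, and let $J_*$ be the last block. On these two blocks, $\lambda_\rho(e_i)$ changes at rate at most $C/(n|J|)$. Every other block is fixed or is translated together with its points. There the rate is at most $C/n$, because $w$ is Lipschitz. So on $\Omega$
$$
\Bigl|\frac{\partial T}{\partial\xi_r}\Bigr|\le\frac Cn\Bigl\{|J_r|+|J_*|+\frac{L^2}{n^2\gamma}+\sum_J(|J|+L/n)^2\Bigr\}.
$$
By Cauchy--Schwarz the last sum is at most $C(\sqrt V+n^{-1/2})$. Also $\sum_r|J_r|^2\le C(nV+1)$. Hence, on $\Omega$,
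$$
|\nabla T|\le Cn^{-1/2}\bigl\{\sqrt V+n^{-1/2}+|J_*|+L^2/(n^2\gamma)\bigr\}.
$$
By Lemma \ref{lem:blocks}, $E\sqrt V\le C\e$ and, taking $A'=A$ in (iv), $E|J_*|\le CL^2n^{-1/4}\e^{1/3}=o(\e)$. Off $\Omega$ we use $|\nabla T|\le C\sqrt n\,L/\gamma$, which holds because all finite heights are at most $L$. By H\"older's inequality this contributes $O(L/n^2)$. The first claim follows.

Choose $\sigma=C\e/(p\sqrt n)$ such that $P(|T(\rho)-\mu|>\sigma)\le p/2$. Then
$$
\int_{\mu-2\sigma}^{\mu+\sigma}P\{T(\rho+\nu)\le t<T(\rho)\}\,dt\ge\tfrac12p\min(\Delta,\sigma).
$$
As $T(\rho+\nu)\le T(\rho)$, the integrand is the difference of the two distribution functions. This gives (\ref{shift}).\eop

For the upper bounds we need the converse: a small shift has little effect. The error in (\ref{kmt}) is too large for this purpose, so we work with the exact distribution of the sample.

\begin{lemma}
\label{lem:density}
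There are a $\sigma$-field $\cG$ and an event $B\in\cG$, with $P(B^c)\le n^{-9}$, such that the following holds. The knots, their ranks and the sample points beyond $A$ are $\cG$-measurable. On $B$ we have $V\ge c\e^2L^{-12}$, and $T$ has a conditional density given $\cG$ which is bounded by $C\sqrt{nL/V}$.
\end{lemma}

\pf{} First condition on the knots, their ranks and the points beyond $A$. For the $m$ sample points inside a block $J=[p,q]$, put
$$
z_i=-\log\frac{e^{-p}-e^{-e_i}}{e^{-p}-e^{-q}},\qquad R_J=\sum z_i .
$$
Given only the endpoints and their ranks, the $z_i$ are the ordered values of $m$ standard exponentials, independently over the intervals $J$. That these intervals are the blocks imposes one further condition on the interior points: each must lie above its chord. Its height is fixed by its rank, so this condition is an upper bound on $e_i$, that is, a lower bound on $z_i$.

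Define $\cG$ by adding the points inside the short blocks and, for each long block, the vector $(z_i/R_J)$ and the indicator of $m/2\le R_J\le2m$. A sum of independent standard exponentials is independent of the proportions. Given $\cG$, the $R_J$ of the long blocks are therefore independent Gamma$(m)$ variables, each conditioned on its indicator and on $R_J>r_J$, for a $\cG$-measurable $r_J$.

Let $B$ be the event that $V\ge c\e^2L^{-12}$, that $\Lambda(A)\le C$, and that every long block has the following properties:
\begin{itemize}
\item $m/n$ and $\Lambda(q)-\Lambda(p)$ lie between $c|J|$ and $C|J|$;
\item $m/2\le R_J\le2m$ and $r_J\le m+C\sqrt{mL}$;
\item at least $m/10$ of the numbers $mz_i/R_J$ lie in $[1/2,4]$.
\end{itemize}
Then $B\in\cG$. To bound $P(B^c)$, form the $z_i$ for an interval $[e_j,e_l]$ with fixed ranks, or for $[e_j,A]$ given the number of points below $A$. Suppose $m\ge c\sqrt n$. Except with probability $n^{-13}$, their sum lies in $[m/2,m+C\sqrt{mL}]$ and at least $m/10$ of them lie in $[1,2]$. There are $O(n^2)$ such intervals, and $r_J\le R_J$. Together with (\ref{kmt}) and Lemma \ref{lem:blocks}(iii), this gives $P(B^c)\le n^{-9}$.

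On $B$, the conditional density of $R_J$ is largest at $r^*=\max(r_J,m-1)$. On $[r^*,r^*+\sqrt{m/L}]$ its logarithmic derivative $(m-1)/x-1$ is at least $-C\sqrt{L/m}$. So this density is at most $C\sqrt{L/m}$.

When $R_J$ increases through $[m/2,2m]$, all points inside $J$ move to the left. At least $m/10$ of them keep $z_i\in[1/4,8]$, and these move at speed at least $c|J|/m$. The term of $T$ belonging to $e_i$ has derivative at most $-c/n$ in $e_i$. The contribution $S_J$ of the block to $T$ is thus a function of $R_J$ with derivative at least $c|J|/n$, and it has a conditional density of at most $C\sqrt{nL/|J|^3}$.

Finally, if independent variables have densities bounded by $M_j$, their sum has a density bounded by $C(\sum_jM_j^{-2})^{-1/2}$, with an absolute constant ({\sc Bobkov and Chistyakov}, 2014). Apply this to the $S_J$.\eop

All three lower bounds end with the two-point method. Let the hazards $g_1,g_2$ agree beyond $a$. The Kullback--Leibler divergence between samples of size $n$ is then at most $K=n\int_0^a(g_1-g_2)^2/g_2$. By Theorem 2.2 of {\sc Tsybakov} (2009), every estimator satisfies
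\begin{equation}
\label{lecam}
\max_{g\in\{g_1,g_2\}}P_g\bigl\{\|\hat G_n-G_{n,g}\|\ge\tfrac12\|G_{n,g_1}-G_{n,g_2}\|\bigr\}\ge\tfrac14e^{-K}.
\end{equation}

\pf{ of Theorem \ref{th:lower}} Put $Q_s(u)=c_s\int_0^ue^{-sv}Q'(v)\,dv$, with $c_s$ chosen such that $Q_s(A)=a$. For $s=n^{-1/2}$, let $h_n=(Q_s^{-1})'$ on $[0,a]$ and $h_n=h$ beyond $a$. This hazard has parameters $(\rho+n^{-1/2},A)$. The function $(Q_s^{-1})'(x)$ is $C^1$ in $(s,x)$, and it is $C^\infty$ if $h$ is. This gives the stated bounds on $h_n-h$, and $K=O(1)$.

By (\ref{split}), $\e(\rho+n^{-1/2})\ge c\e(\rho)$. Lemmas \ref{lem:compare} and \ref{lem:blocks}(iii) then show that
$$
T(\rho)-T(\rho+n^{-1/2})\ge cn^{-1/2}\e^2
$$
with probability at least $c$. By (\ref{shift}), $\|G_{n,h}-G_{n,h_n}\|\ge c\e$. Now use (\ref{lecam}).\eop

\pf{ of Theorem \ref{th:modulus}} Let $(\rho,A)$ and $(\rho_g,A_g)$ be the parameters of $h$ and $g$. Continue $\rho$ as a constant beyond $A$; it is Lipschitz. We have $|A_g-A|\le a\eta$, and $|\rho_g-\rho|\le\eta':=C\eta$ on $[0,A_g]$. Since $\eta^3\le n^{-3/4}=o(\e^2)$, moving the endpoint by at most $a\eta$ changes $\e$ by a bounded factor. We may assume that $\sqrt n\,\eta\e$ is small, as otherwise there is nothing to prove.

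{\it Change of curvature.} Work on $[0,A_g]$, and put $\rho_-=\max(\rho-\eta',0)$. Suppose $I$ is flat for $\rho_-$ and $|I|^3\le1/(n\eta'^2)$. Then $n|I|\rho(I)^2\le4$, so half of $I$ is flat for $\rho$. As $8n\eta'^2\e^2<1$, it follows that $|I|^3=1/(n\eta'^2)$ is impossible. So there are no longer flat intervals for $\rho_-$ either, and $\e(\rho_-)^2\le8\e(\rho)^2$.

Let $\rho_1$ be $\rho$ or $\rho_g$. Then $0\le\rho_1-\rho_-\le2\eta'$. Let $V$ and $B$ refer to $\rho_-$. By Lemma \ref{lem:compare}, on $\Omega\cap B$,
$$
0\le T(\rho_-)-T(\rho_1)\le C\eta(V+1/n)\le C\eta V .
$$
Since $V$ is $\cG$-measurable, Lemmas \ref{lem:density} and \ref{lem:blocks}(i) give
$$
d\bigl(T(\rho_-),T(\rho_1)\bigr)\le C\eta\sqrt{nL}\,E\sqrt V+2n^{-9}\le C\sqrt{nL}\,\eta\e .
$$
Hence a bound of the same form holds for $d(T(\rho,A_g),T(\rho_g,A_g))$.

{\it Change of endpoint.} We pass between the two endpoints in $O(\sqrt n\,\eta)$ steps of length at most $n^{-1/2}$. Denote the endpoints of one step by $A<A'$ and the minorants by $\Gamma,\Gamma'$. Let $y,\ell$ be as in Lemma \ref{lem:blocks}(iv). For $u\in[A,A']$, the difference $\Lambda(u)-\Gamma'(u)$ is at most the excess of $Y$ over its linear interpolant on the block of $u$. As $u$ is within $n^{-1/2}$ of the right end of this block, the excess is at most $C\sqrt L\,n^{-3/4}$ on $\Omega$.

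The two minorants agree on $[0,A-y]$. On $[A-y,A]$, the difference $\Gamma-\Gamma'$ is nonnegative, starts at zero and is convex on the original scale. It is therefore at most $\Lambda(A)-\Gamma'(A)$. Thus, on $\Omega$,
$$
0\le T(\rho,A')-T(\rho,A)\le C(y+n^{-1/2})\sqrt L\,n^{-3/4}.
$$
The variable $y$ is determined by the knots for $A$, their ranks and the points beyond $A$. So Lemma \ref{lem:density} for $(\rho,A)$ and Lemma \ref{lem:blocks}(iv) give
\begin{equation}
\label{step}
d\bigl(T(\rho,A),T(\rho,A')\bigr)\le CL^9\sqrt{\ell/n}\,\big/\e .
\end{equation}

It remains to show that $\sqrt{\ell/n}\le C\e^2$. Put $r=(n\ell^3)^{-1/2}$, so that $\sqrt{\ell/n}=r\ell^2$ and $\rho\le r$ at some point. If $r\le\ell$, then $r\ell^2\le\ell^3\le C\e^2$. If $r\ge A_0$, then $\sqrt{\ell/n}\le Cn^{-2/3}\le C\e^2$. Otherwise the Lipschitz property yields an interval of length $r$ on which $\rho\le Cr$. It contains at least $r/(2\ell)$ nonoverlapping intervals $I$ of length $\ell$, each with $K_I\le C$. By (\ref{split}), $\e^2\ge cr\ell^2$.\eop

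\pf{ of Theorem \ref{th:boot}} Let $H^{(n)}$ be the cumulative hazard of $g_n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\|\H_n-H^{(n)}\|\le L/(2\sqrt n)$ except with probability $O(1/n)$. Work on this event, and fix a small $\kappa>0$.

Each derivative of $g_n$ is bounded uniformly in $n$. Apply Jackson's theorem to $g_n'$ and integrate twice. This gives a polynomial $P_0$ of degree at most $n^\kappa$ within $n^{-1/2}$ of $H^{(n)}$ in the $C^2$ norm. So $P$ exists and has degree at most $n^\kappa$, and $\|P-P_0\|\le2L/\sqrt n$. By Markov's inequality for polynomials, the first two derivatives of $P-P_0$ are $O(n^{4\kappa-1/2}L)$. As $g_n'\ge0$, taking the positive part in (\ref{htilde}) does not increase the error. Hence
$$
\|\tilde h_n-h\|+\|\tilde h_n'-h'\|\le Cn^{4\kappa-1/2}L .
$$
Apply Theorem \ref{th:modulus} to $\tilde h_n$ and to $g_n$, with $4\kappa<\min(\delta,1/4)$. This gives the first statement. If $g_n=h$ is constant, $P$ is linear, and $\tilde h_n$ is a constant within $CL/\sqrt n$ of $h$. Only the endpoint changes, and $O(L)$ applications of (\ref{step}) give the bound $CL^{10}/\sqrt n$.

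For the level, write $G=G_{n,g_n}$ and suppose $\|\tilde G_n-G\|\le r$. Rejection then implies $G(T_n-)\ge1-\alpha-r$, and acceptance implies $G(T_n-)\le1-\alpha+r$. By Lemma \ref{lem:density}, the atoms of $G$ are at most $n^{-9}$. The second statement follows.\eop

\pf{ of Theorem \ref{th:holder}} Put $b=n^{-1/(2\beta+1)}$, $\eta=b^{\beta-1}$ and $\tau=n^{-1/(2k+3)}$. Then $\e^2\asymp\tau^3$ and $r_n=\sqrt n\,\eta\tau^{3/2}$. Since $\beta>k+1\ge3$, each of $\tau/b$, $\eta/\tau^k$ and $\eta n^{1/4}$ is a negative power of $n$.

{\it Upper bound.} Let $P_x$ be the $L_2$-projection of $\H_n$ on the polynomials of degree at most $\lceil\beta\rceil+1$ on the window $[x-bx/a,\,x+b-bx/a]$. Use (\ref{htilde}) with $P_0'(0)$ and $P_y''(y)$ in place of $P'(0)$ and $P''(y)$; if $\H_n(a)=\infty$, put $\tilde h_n=1$. By Taylor's formula and (\ref{kmt}), the error in the $C^1$ norm on $\Omega$ is at most
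$$
Cb^{-2}\bigl(b^{\beta+1}+\sqrt{bL/n}\bigr)\le C\sqrt L\,\eta,
$$
uniformly over ${\cal N}_n$. Apply Theorem \ref{th:modulus} to $\tilde h_n$ and to $g$.

{\it Lower bound.} Let $x_*$ be the interior zero, and put $u_*=H(x_*)$. Take a smooth odd function $\psi$, supported in $[-1,1]$, with $\psi'=1$ on $[-\frac12,\frac12]$, and let
$$
g(x)=h(x)+\kappa b^\beta\psi\bigl((x-x_*)/b\bigr).
$$
Wherever the perturbation decreases, $h'\ge cb^k\gg\eta$. So $g\in{\cal N}_n$ for a small fixed $\kappa>0$. Also $K=O(1)$ in (\ref{lecam}). The cumulative hazards $H_g$ and $H$ agree outside $[x_*-b,x_*+b]$, so $A_g=A$, and $\rho_g=\rho$ outside the image of that interval. Inside it, for $u=H_g(x)$,
$$
\rho_g(u)-\rho(u)=\kappa\eta\,\psi'\bigl((x-x_*)/b\bigr)/h(x)^2+O(b^\beta).
$$
In particular $\rho_g\ge\rho/2$ everywhere. Put $\bar\rho=\max(\rho,\rho_g)$. By Lemma \ref{lem:blocks}(i) and (\ref{split}), on $\Omega$ all blocks of $\bar\rho$ and of $\rho_g$ have length $O(L^{1/3}\tau)=o(b)$.

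An interval of length $c\tau$ around $u_*$ is flat for $\bar\rho$, and hence for $\rho_g$. By Lemma \ref{lem:blocks}(ii), with probability at least $c$ it meets a block of $\bar\rho$ of length at least $c\tau$. On $\Omega$ we have $\bar\rho-\rho\ge c\eta$ on such a block. Lemma \ref{lem:compare} then gives $T(\rho)-T(\bar\rho)\ge c\eta\tau^3$, and (\ref{shift}) gives $d(T(\rho),T(\bar\rho))\ge cr_n$.

The function $\bar\rho-\rho_g$ is at most $C\eta$, and vanishes unless $cb\le|u-u_*|\le Cb$. On $\Omega$, we have $\rho_g\ge cb^k$ on each block of $\rho_g$ meeting this set. By Lemma \ref{lem:blocks}(i), such a block has length at most $CL^{1/3}(nb^{2k})^{-1/3}$. Thus, on $\Omega$,
$$
0\le T(\rho_g)-T(\bar\rho)\le CL\eta b\,(nb^{2k})^{-2/3}=CL\eta\tau^3(\tau/b)^{4k/3-1}.
$$
As $\e(\rho_g)^2\ge c\tau^3$, Lemma \ref{lem:density} yields $d(T(\rho_g),T(\bar\rho))=o(r_n)$. So $\|G_{n,g}-G_{n,h}\|\ge cr_n$, and (\ref{lecam}) completes the proof.\eop

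\pf{ of Theorem \ref{th:infinite}} Say that $h\in\cH\cap C^\infty$ is of {\it type $b$} if it has values in $[1,3]$, equals a constant $\theta$ on $[0,b]$, and has $h'>0$ on $(b,a]$. All hazards in this proof equal $1$ beyond $a$. Let $D_bf$ be $f$ minus its greatest convex minorant on $[0,b]$.

For $h$ of type $b$ and continuous $f$, we have $D_a(mH+f)\to(D_bf)1_{[0,b]}$ uniformly as $m\to\infty$. This is the known directional derivative of the minorant, see {\sc Beare and Fang} (2017), and it can be seen as follows. The minorant at $x$ is the mean of $mH+f$ under a two-point law with mean $x$, and the mean of $H$ under this law is at most $H(x)+2\|f\|/m$. Any limit of these laws is therefore degenerate or supported in $[0,b]$. This gives pointwise convergence. The convergence is monotone, so Dini's theorem applies.

For small $b$, choose a smooth probability density $\psi_b$ which is positive exactly on $(b/2,2b)$ and has mass at least $1-b$ in $(b/2,b/2+b^2)$. Put
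$$
\phi_b(x)=-b^{-1/2}\int_x^a\psi_b,\qquad g_s=h+sn^{-1/2}\phi_b,\qquad s=1,2 .
$$
If $\theta>1$ and $n$ is large, both $g_s$ are of type $b/2$, and $K\le\int\phi_b^2\le2$. Under $g_s$, the process $\sqrt n(\H_n-H)$ converges weakly to $W(e^H-1)+s\int_0^\cdot\phi_b$. The map $D_a$ is Lipschitz in the supremum norm, so
$$
\sqrt n\,T_n\stackrel{\cal D}\longrightarrow\theta\int_0^be^{-2\theta x}(D_bf_s)(x)\,dx,\qquad f_s(x)=W(e^{\theta x}-1)+s\int_0^x\phi_b .
$$
Divide this limit by $b^{3/2}$, and let $b\to0$ and $\theta\to\theta_0\in[1,3]$. By Brownian scaling, and because $D_1$ ignores linear terms, it converges in distribution to
$$
U_s=\theta_0\int_0^1D_1\bigl(\sqrt{\theta_0}\,W+s\chi\bigr)(t)\,dt,\qquad\chi(t)=\max(t-\tfrac12,0).
$$
Adding $\chi$ to the minorant for $s=1$ gives a convex minorant for $s=2$, so $U_2\le U_1$. With positive probability, $\frac12$ is not a contact point for $s=1$. The new minorant then has a kink off the contact set, so it is not the greatest one, and $U_2<U_1$. Thus $U_1$ and $U_2$ have different laws.

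The Kolmogorov distance is lower semicontinuous under weak convergence, and $[1,3]$ is compact. Hence there are $b_0,c_0>0$ such that, for every $h$ of type $b\le b_0$ with $\theta>1$, we have $\|G_{n,g_1}-G_{n,g_2}\|\ge c_0$ for all sufficiently large $n$. By (\ref{lecam}), one of the $g_s$ then satisfies
\begin{equation}
\label{bad}
P_{g_s}\bigl\{\|\hat G_n-G_{n,g_s}\|\ge c_0/2\bigr\}\ge e^{-2}/4 .
\end{equation}

Put $c=\min(c_0/4,e^{-2}/8)$. Start from a hazard $h_{[0]}$ of type $b_0$ with values in $[2,3]$. Given $h_{[j]}$ of type $2^{-j}b_0$, let $h_{[j+1]}$ be its perturbation satisfying (\ref{bad}) at a sample size $n_j>j$. We take $n_j$ so large that the perturbation has $C^j$ norm at most $2^{-j-1}$ and, for each $i<j$, changes the law of a sample of size $n_i$ by at most $2^{-j}c$ in total variation.

The limit $h$ is in $\cH\cap C^\infty$. All perturbations are nondecreasing, so $h'>0$ on $(0,a]$. Samples of size $n_j$ from $h$ and from $h_{[j+1]}$ are within $c$ in total variation. This also bounds the distance between the two distribution functions of $T_{n_j}$. So (\ref{bad}) gives $P_h\{\|\hat G_{n_j}-G_{n_j,h}\|\ge c\}\ge c$ for every $j$.\eop

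\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
{\sc Beare, B.K. and Fang, Z.} (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. {\it Electron. J. Stat.} {\bf 11}, 3841--3870.

{\sc Bobkov, S.G. and Chistyakov, G.P.} (2014). Bounds on the maximum of the density for sums of independent random variables. {\it J. Math. Sci.} {\bf 199}, 100--106.

{\sc Bobkov, S.G. and Houdr\'e, C.} (1997). Isoperimetric constants for product probability measures. {\it Ann. Probab.} {\bf 25}, 184--205.

{\sc Cattaneo, M.D., Jansson, M. and Nagasawa, K.} (2024). Bootstrap-assisted inference for generalized Grenander-type estimators. {\it Ann. Statist.} {\bf 52}. arXiv:2303.13598.

{\sc Durot, C.} (2008). Testing convexity or concavity of a cumulated hazard rate. {\it IEEE Trans. Reliab.} {\bf 57}, 465--473.

{\sc Durot, C., Groeneboom, P. and Lopuha\"a, H.P.} (2013). Testing equality of functions under monotonicity constraints. {\it J. Nonparametr. Stat.} {\bf 25}. arXiv:1207.2118.

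{\sc Groeneboom, P.} (1983). The concave majorant of Brownian motion. {\it Ann. Probab.} {\bf 11}, 1016--1027.

{\sc Groeneboom, P. and Jongbloed, G.} (2011). Isotonic $L_2$-projection test for local monotonicity of a hazard. arXiv:1101.3306.

{\sc Groeneboom, P. and Jongbloed, G.} (2013). Testing monotonicity of a hazard: asymptotic distribution theory. {\it Bernoulli} {\bf 19}, 1965--1999.

{\sc Hall, P. and Van Keilegom, I.} (2005). Testing for monotone increasing hazard rate. {\it Ann. Statist.} {\bf 33}, 1109--1137.

{\sc Han, Q. and Kato, K.} (2022). Berry--Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. {\it Ann. Appl. Probab.} {\bf 32}, 1459--1498.

{\sc Koml\'os, J., Major, P. and Tusn\'ady, G.} (1975). An approximation of partial sums of independent RV's, and the sample DF. I. {\it Z. Wahrsch. Verw. Gebiete} {\bf 32}, 111--131.

{\sc Kulikov, V.N. and Lopuha\"a, H.P.} (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. {\it J. Theoret. Probab.} {\bf 21}, 356--377.

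{\sc Leeb, H. and P\"otscher, B.M.} (2006). Can one estimate the conditional distribution of post-model-selection estimators? {\it Ann. Statist.} {\bf 34}, 2554--2591.

{\sc Lopuha\"a, H.P. and Musta, E.} (2018). The distance between a naive cumulative estimator and its least concave majorant. {\it Statist. Probab. Lett.} {\bf 139}. arXiv:1706.05173.

{\sc Tsybakov, A.B.} (2009). {\it Introduction to Nonparametric Estimation.} Springer, New York.
\par}
\end{document}
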